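**最大重み安定集合問題は易しく，その一般化は NP 困難であるグラフクラス**

Claude

*Autonomous unpublished manuscript*

概要: 誘導部分グラフについて閉じ，多項式時間で認識できる $K_4$ フリーグラフのクラスで，次の性質をもつものを構成する．最大重み安定集合問題はこのクラス上で多項式時間で解ける．一方，基礎グラフがこのクラスに属する単純かつ推移的な双向グラフ上の一般化安定集合問題は，重みがすべて 1 でも NP 困難である．

# On a hereditary class for which the maximum weight stable set problem is polynomial and its bidirected extension is NP-hard

**Abstract:** We construct a hereditary, polynomially recognizable class of $K_4$-free graphs with the following two properties. The maximum weight stable set problem is polynomially solvable on the class. The generalized stable set problem is NP-hard, even with unit weights, for simple and transitive bidirected graphs whose underlying graphs belong to the class. We also show that the two problems are polynomially equivalent on every hereditary class without induced 4-wheels.

## 1 Introduction

Given an undirected graph $G=(V,E)$ and rational weights $w$ on $V$, the *maximum weight stable set problem* (MWSSP) asks for a set of pairwise nonadjacent vertices of largest total weight. We denote this weight by $\alpha_w(G)$.

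In a *bidirected graph*, each edge $e$ carries a sign $\varepsilon(e,u)\in\{+1,-1\}$ at each endpoint $u$. The *generalized stable set problem* is

$$
\text{[GSSP]}\quad \text{maximize } w\cdot x \quad\text{subject to}\quad
\begin{array}{ll}
\varepsilon(e,u)x_u+\varepsilon(e,v)x_v\le \tfrac12\big(\varepsilon(e,u)+\varepsilon(e,v)\big) & \text{for } e=uv\in E,\\
x_v\in\{0,1\} & \text{for } v\in V.
\end{array}
$$

A feasible vector, or its support, is a *solution*. Thus the GSSP is linear optimization over the satisfying assignments of a 2-CNF formula, and the MWSSP is the case where all signs are plus. Forgetting the signs of a bidirected graph $G$ gives its *underlying graph* $\underline G$.

The underlying graph is informative only if all implied constraints are written down. We call $G$ *transitive* if any edges $uv$ and $vz$ with opposite signs at $v$ are accompanied by an edge $uz$ having their signs at $u$ and $z$. We call $G$ *simple* if it has neither loops nor parallel edges. Every feasible instance can be brought to simple and transitive form in polynomial time (Johnson and Padberg [7]). For a class $\mathcal C$ of undirected graphs, the *GSSP on $\mathcal C$* means the GSSP for simple and transitive $G$ with $\underline G\in\mathcal C$. A class is *hereditary* if it is closed under taking induced subgraphs.

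Nakamura and Tamura [9] extended Minty's algorithm [8] and proved that the GSSP on claw-free graphs is polynomially solvable. The same holds on perfect graphs [11, 13], and there is a linear time algorithm on triangulated graphs [10]. Each of these results uses the structure of its class. As noted in [9], the known transformations from the GSSP to the MWSSP may leave the class. It is natural to ask whether the results are instances of one principle:

> If the MWSSP is polynomially solvable on a hereditary class, is the GSSP polynomially solvable on it as well?

We know of no published answer. We show that the answer is negative unless $\mathrm P=\mathrm{NP}$. There is a hereditary, polynomially recognizable class of $K_4$-free graphs on which the MWSSP is polynomial for all weights, while the GSSP is NP-hard for unit weights (Theorem 5.3). In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm solves the GSSP for every simple and transitive $G$ by calling an MWSSP oracle on induced subgraphs of $\underline G$.

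The principle does hold for classes with no induced *4-wheel*, that is, no chordless 4-cycle together with a vertex adjacent to all of it (Section 2). So $K_4$ cannot be replaced by $K_3$ in the theorem unless $\mathrm P=\mathrm{NP}$.

Two ingredients come from earlier work. The arrangement of rows crossing complete bipartite columns, and the encoding of MAX CUT by two rows per edge, are due to Bonnet and Chang [2]; see also the loom grids of Czyżewska, Masařík, Pilipczuk and Rzążewski [3]. On their graphs the MWSSP is already NP-hard. Our dynamic program remembers a longest matching pattern, as in string matching [1] and in inference for pattern-based random fields [12].

The new ingredient is a graph on 13 vertices, which we place wherever a row crosses a column. A stable set uses at most one of the two sides of each column. In the undirected graph, whatever the weights are, a row can transmit information across the column for at most one choice of side. After two signs are changed, it can do so for both.

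## 2 Bidirected graphs with few hubs

We first identify the vertices that any hard instance must contain. Let $G=(V,E)$ be simple and transitive. Let $N^+(v)$ and $N^-(v)$ be the sets of vertices joined to $v$ by an edge whose sign at $v$ is plus and minus, respectively. By transitivity, each vertex of $N^+(v)$ is adjacent to each vertex of $N^-(v)$.

We call $v$ a *hub* if neither $N^+(v)$ nor $N^-(v)$ is a clique of $\underline G$, where the empty set counts as a clique. A hub is therefore the center of an induced 4-wheel.

The *reflection* at a vertex $v$ substitutes $1-x_v$ for $x_v$, and so reverses all signs at $v$. It preserves simplicity, transitivity, the underlying graph and the hubs. We use the fact that every simple and transitive bidirected graph has a solution [7].

**Lemma 2.1.** *If a simple and transitive bidirected graph $G$ has no hub, then the GSSP for $G$ reduces in polynomial time to one MWSSP for $\underline G$.*

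*Proof.* By reflections, we make every $N^-(v)$ a clique. Let $Z$ be the set of vertices $v$ for which $N^+(v)$ is not a clique. Find a solution of $G-Z$ by a 2-SAT algorithm, and reflect at its vertices. Every $N^-(v)$ is still a clique. The zero vector is now a solution of $G-Z$, so $G-Z$ has no $(-,-)$-edge.

If $uv$ is a $(-,-)$-edge of $G$, transitivity gives $N^+(u)\subseteq N^-(v)$. Hence $u\notin Z$, and symmetrically $v\notin Z$. It follows that $G$ has no $(-,-)$-edge at all.

We now use the correspondence between solutions and stable sets from [9, Section 2]. Write $u\prec v$ if $u\in N^-(v)$. This is a strict partial order, and $u\prec v$ stands for the constraint $x_u\le x_v$. For a stable set $S$ of $\underline G$, put
$$\mathrm{ex}(S)=\{v\mid u\preceq v\text{ for some }u\in S\}.$$
This set is closed upward. A $(+,+)$-edge inside it would give, by transitivity, an edge or a loop inside $S$. So $\mathrm{ex}(S)$ is a solution. Conversely, the minimal elements of any solution form a stable set $S$, and the solution equals $\mathrm{ex}(S)$.

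Since $\{v\}\cup N^-(v)$ is a clique, each $v\in\mathrm{ex}(S)$ has exactly one $u\in S$ with $u\preceq v$. Therefore $w(\mathrm{ex}(S))=w'(S)$, where $w'_u=\sum_{v\succeq u}w_v$. ∎

For posets, this linearization corresponds to the equivalence of order and chain polytopes that Hibi and Li [5] proved in the absence of an X-shaped subposet.

**Theorem 2.2.** *The GSSP for a simple and transitive bidirected graph $G$ with $k$ hubs reduces to at most $2^k$ instances of the MWSSP on induced subgraphs of $\underline G$, each constructed in polynomial time. In particular, the two problems are polynomially equivalent on every hereditary class without induced 4-wheels.*

*Proof.* Try all assignments to the hubs. For each one, repeatedly fix any variable whose value is forced by a constraint with a fixed variable, and discard the assignment if a constraint is violated. What remains is the GSSP for the subgraph induced by the unfixed vertices. This subgraph is simple and transitive and has no hub, so Lemma 2.1 applies. ∎

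## 3 A basic idea for separating the two problems

The *cell* $D$ is the undirected graph on the 13 vertices
$$s,\ t,\quad a,\ a',\ b,\ b',\quad 1,\ 2,\ 3,\ 4,\ 5,\ 6,\ h$$
with the following edges:

- two distinct vertices among $1,\dots,6$ are adjacent unless they are consecutive in the cyclic order $1,2,\dots,6,1$;
- $h$ is adjacent to $1,2,4,5$;
- $a$ is adjacent to $s$ and $1$, and $a'$ is adjacent to $t$ and $2$;
- $b$ is adjacent to $s$ and $3$, and $b'$ is adjacent to $t$ and $4$.

We call $s,t$ the *terminals* and the other eleven vertices the *interior*. The subgraph on $\{1,\dots,6,h\}$ is the *core*. Its maximal stable sets are
$$12,\quad 23,\quad 34,\quad 45,\quad 56,\quad 61,\quad h3,\quad h6. \tag{1}$$
The *$A$-vertices* are $a,a'$, and the *$B$-vertices* are $b,b',5$. No two of these five vertices are adjacent in $D$. The cell *in mode $A$* is $D$ without its $B$-vertices, and the cell *in mode $B$* is $D$ without its $A$-vertices.

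Let the interior have nonnegative weights $w$. For a mode $Z$ and $x,y\in\{0,1\}$, let $\varphi^Z(x,y)$ be the maximum weight of a stable set of interior vertices in mode $Z$ that contains no neighbor of $s$ if $x=1$, and no neighbor of $t$ if $y=1$. A function of $x$ and $y$ is *separable* if it has the form $\lambda(x)+\mu(y)$.

**Lemma 3.1.** *For any nonnegative weights, at least one of $\varphi^A$ and $\varphi^B$ is separable.*

*Proof.* Let $g^A(p,q)$ be the maximum weight of a stable set of the core that avoids $5$, avoids $1$ if $p=1$, and avoids $2$ if $q=1$. Let $g^B(p,q)$ be the maximum weight of a stable set of the core that avoids $3$ if $p=1$, and avoids $4$ if $q=1$. Then
$$
\begin{aligned}
\varphi^A(x,y)&=\max\{\,p\,w_a+q\,w_{a'}+g^A(p,q)\,\},\\
\varphi^B(x,y)&=\max\{\,p\,w_b+q\,w_{b'}+g^B(p,q)\,\},
\end{aligned}\tag{2}
$$
where $p,q\in\{0,1\}$ range over $p\le 1-x$ and $q\le 1-y$. If $g^Z$ depends on at most one of its arguments, then $\varphi^Z$ is separable. Suppose, for a contradiction, that $g^A$ and $g^B$ each depend on both arguments.

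Write $w_{uv}=w_u+w_v$. By (1) and nonnegativity, both functions have the form
$$
g(0,0)=\max\{\theta,\xi,\eta,\zeta\},\quad g(0,1)=\max\{\xi,\zeta\},\quad g(1,0)=\max\{\eta,\zeta\},\quad g(1,1)=\zeta,
$$
with the following values.

| | $\theta$ | $\xi$ | $\eta$ | $\zeta$ |
|---|---|---|---|---|
| $g^A$ | $w_{12}$ | $w_{61}$ | $w_{23}$ | $\max\{w_{34},w_{h3},w_{h6}\}$ |
| $g^B$ | $w_{34}$ | $\max\{w_{23},w_{h3}\}$ | $w_{45}$ | $\max\{w_{12},w_{56},w_{61},w_{h6}\}$ |

Such a function depends on both arguments only if
$$\text{(i)}\ \ \theta>\max\{\xi,\eta,\zeta\}\qquad\text{or}\qquad\text{(ii)}\ \ \min\{\xi,\eta\}>\zeta .$$
Indeed, if (i) fails and $\xi\le\zeta$, then $g(p,q)$ does not depend on $p$. The case $\eta\le\zeta$ is symmetric.

Either condition for $g^A$ gives $\max\{w_{12},w_{61}\}>w_{34}$. Hence (i) fails for $g^B$, and (ii) holds for $g^B$. In particular,
$$\max\{w_{23},w_{h3}\}>\max\{w_{12},w_{61}\},\qquad w_{45}>w_{56}. \tag{3}$$
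The first inequality excludes (i) for $g^A$. So (ii) holds for $g^A$, and
$$w_{61}>\max\{w_{34},w_{h3}\}. \tag{4}$$
Since $w_{h3}<w_{61}$, the first maximum in (3) equals $w_{23}$. We have obtained
$$w_{23}>w_{12},\qquad w_{45}>w_{56},\qquad w_{61}>w_{34}.$$
The left sides and the right sides both sum to $w_1+\dots+w_6$, a contradiction. ∎

We now define our class. A graph is *thin* if each of its blocks has at most 13 vertices. Thinness is preserved by taking induced subgraphs, by disjoint union, and by gluing two graphs at one vertex. The MWSSP on thin graphs is solved in polynomial time by dynamic programming over the blocks.

A *row of length $r\ge0$* is built from disjoint thin graphs $M_0,\dots,M_r$, called *links*, which need not be connected. For $j=1,\dots,r$, choose vertices $s_j$ of $M_{j-1}$ and $t_j$ of $M_j$, and add a cell with terminals $s=s_j$, $t=t_j$ and a new interior. We allow $t_j=s_{j+1}$. Every row is thin.

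A *fabric* consists of $m\ge1$ disjoint rows of a common length $r$, together with the following *cross edges*. The $j$th cells of the rows form *column $j$*. In each column, every $A$-vertex is joined to every $B$-vertex, including those of its own cell. An additional first subscript $i$, as in $M_{ij}$ or $s_{ij}$, refers to row $i$.

Let $\mathcal C_0$ be the class of all graphs isomorphic to induced subgraphs of fabrics. A *blow-up* of a graph replaces each vertex by a nonempty stable set of copies, with two copies adjacent exactly when their originals are. We put
$$\mathcal C=\{G\mid G\text{ is a }K_4\text{-free blow-up of a graph in }\mathcal C_0\}.$$
Both classes are hereditary.

For $\sigma\in\{A,B\}^r$, put every cell of column $j$ in mode $\sigma_j$, for all $j$. This destroys all cross edges, and every stable set of the fabric survives for some $\sigma$. Let $f_i(\sigma)$ be the maximum weight of a stable set in what remains of row $i$. Then a fabric $\Phi$ satisfies
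$$\alpha_w(\Phi)=\max_{\sigma\in\{A,B\}^r}\ \sum_{i=1}^m f_i(\sigma). \tag{5}$$

## 4 Finding a maximum weight stable set

We first assume that the rows and columns are known.

**Lemma 4.1.** *Given a fabric with its links and cells, the MWSSP for it can be solved in polynomial time.*

*Proof.* We may replace negative weights by zero and omit those vertices from the answer. By Lemma 3.1, for the $j$th cell of row $i$ we can compute a mode $\pi_{ij}$ such that the function of the *other* mode is separable. Write that function as $\lambda_{ij}(x)+\mu_{ij}(y)$.

We say that $\sigma$ *cuts* row $i$ at $j$ if $\sigma_j\ne\pi_{ij}$. By convention, every row is also cut at $0$ and at $r+1$. Let $[\,\cdot\,]$ be $1$ or $0$ according as the enclosed statement is true or false. For $0\le p<q\le r+1$, define $d_i(p,q)$ as the maximum of
$$
w(S)+\mu_{ip}([t_{ip}\in S])+\sum_{p<j<q}\varphi_{ij}^{\pi_{ij}}\big([s_{ij}\in S],[t_{ij}\in S]\big)+\lambda_{iq}([s_{iq}\in S])
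$$
over the stable sets $S$ of $M_{ip}\cup\dots\cup M_{i,q-1}$. The $\mu$-term is omitted if $p=0$, and the $\lambda$-term if $q=r+1$.

Up to an additive constant, this is an MWSSP on an induced subgraph of row $i$ in which at most two weights have been changed. So all $d_i(p,q)$ can be computed in polynomial time. At a cut, the contribution of the cell splits into a term for the left and a term for the right. Consequently
$$f_i(\sigma)=\sum\{\,d_i(p,q)\mid p<q\text{ are consecutive cuts of row }i\,\}. \tag{6}$$

The *state* of a prefix $\sigma_1\cdots\sigma_j$ is the vector $(\ell_1,\dots,\ell_m)$, where $\ell_i$ is the last cut of row $i$ in $\{0,\dots,j\}$. We claim that the prefixes of length $j$ have at most $m(j+1)$ distinct states. Choose $k$ with $\ell_k$ minimum. Then $\sigma_p=\pi_{kp}$ for $\ell_k<p\le j$, and hence, for every $i$,
$$\ell_i=\max\big(\{\ell_k\}\cup\{p\mid \ell_k<p\le j,\ \pi_{ip}\ne\pi_{kp}\}\big).$$
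So the pair $(k,\ell_k)$ determines the state, which proves the claim.

Construct a layered digraph whose $j$th layer consists of these states, starting from $(0,\dots,0)$ in layer $0$. From a state in layer $j-1$, draw one arc for each $Z\in\{A,B\}$. Its head is obtained by setting $\ell_i=j$ for every $i$ with $\pi_{ij}\ne Z$. Its length is the sum of $d_i(\ell_i,j)$ over those $i$, taken with the old values $\ell_i$. Finally, join each state in layer $r$ to a sink by an arc of length $\sum_i d_i(\ell_i,r+1)$.

This acyclic digraph has $O(m(r+1)^2)$ arcs and can be generated layer by layer. Its paths from the initial state to the sink correspond to the vectors $\sigma$. By (6), the path for $\sigma$ has length $\sum_i f_i(\sigma)$. A longest path therefore gives an optimal $\sigma$ in (5), and we then solve each row separately. ∎

It remains to find a fabric containing a given graph. Deleting vertices may conceal the columns, so we search for them as a path in an auxiliary digraph.

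Let $G=(V,E)$ be an undirected graph, and let $N(v)$ denote the set of neighbors of $v$. For $P\subseteq V$, let $\partial P$ be the set of vertices of $P$ having a neighbor outside $P$. A *step from $P$ to $Q$*, where $P\subseteq Q\subseteq V$, is a pair $(X,Y)$ of disjoint subsets of $Q\setminus P$ satisfying the following two conditions.

**(S1)** All neighbors of vertices of $P$ lie in $Q$, and every vertex of $X$ is adjacent to every vertex of $Y$.

**(S2)** Let $F$ be $G[(Q\setminus P)\cup\partial P]$ with the edges between $X$ and $Y$ removed. Each component $T$ of $F$ is an induced subgraph of some row $R_T$ of length one, in such a way that

- $T\cap X$ and $T\cap Y$ are precisely the $A$-vertices and the $B$-vertices of $R_T$ lying in $T$;
- $T\cap\partial P\subseteq\{s_1\}$;
- $T\cap\partial Q$ has at most one vertex and is contained in the link $M_1$.

These conditions can be tested in polynomial time. For (S2), try all injections from a subset of the 13 cell vertices into $T$. If the image is empty, then $T$ must lie in one of the two links. Otherwise each component of $T$ minus the image has a neighbor in the image. That neighbor must be a terminal, and it determines the link containing the component. All requirements can then be checked directly. We may take $R_T$ with at most 13 vertices outside $T$.

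**Lemma 4.2.** *Given sets $\emptyset=P_1\subseteq\dots\subseteq P_{r+1}=V$ and a step $(X_j,Y_j)$ from $P_j$ to $P_{j+1}$ for each $j$, one can construct in polynomial time a fabric having $G$ as an induced subgraph.*

*Proof.* Let $F_j$ be the graph in (S2) for the $j$th step. By (S1), $\partial P_{j+1}\subseteq P_{j+1}\setminus P_j$. Thus $F_j$ and $F_{j+1}$ share exactly the vertices of $\partial P_{j+1}$, and nonconsecutive graphs $F_j$ are disjoint. Also by (S1), $E$ is the union of the edge sets of the $F_j$ and of the complete bipartite graphs between $X_j$ and $Y_j$.

By (S2), a component of $F_j$ has at most one vertex in $F_{j-1}$ and at most one in $F_{j+1}$. Hence the components form disjoint sequences $T_p,\dots,T_q$, where $T_j$ is a component of $F_j$ and consecutive members share one vertex. That vertex lies in the last link of $R_{T_j}$ and in the first link of $R_{T_{j+1}}$. Gluing these two links at the vertex gives one thin link.

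In this way each sequence yields a row whose cells occupy columns $p,\dots,q$. Extend it to all $r$ columns using new vertices only, and form the fabric with these rows. Its cross edges between vertices of $V$ are exactly the edges between $X_j$ and $Y_j$. Its other edges between vertices of $V$ are exactly those of the $F_j$. ∎

A *candidate pair* is a pair $(N(u)\setminus Z,\ N(v)\setminus Z')$ with $u,v\in V$ and $|Z|,|Z'|\le4$. A *candidate set* is $\emptyset$, $V$, or the vertex set of a component of $G-(X\cup Y)$ for a candidate pair $(X,Y)$. There are polynomially many of each.

**Lemma 4.3.** *If $G\in\mathcal C_0$ is connected and not thin, then there is a sequence as in Lemma 4.2 that uses only candidate sets and candidate pairs.*

*Proof.* Choose a fabric containing $G$ whose length $r$ is minimum. Then $r\ge1$. Let $X_j$ and $Y_j$ be the sets of $A$-vertices and $B$-vertices of column $j$ that belong to $G$.

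Both sets are nonempty. Otherwise $G$ contains no cross edge of column $j$. We could then delete these cross edges and merge $M_{i,j-1}$, the $j$th cell and $M_{ij}$ into one link in each row $i$, contradicting minimality. So $K_j=X_j\cup Y_j$ induces a connected subgraph. Each $A$- or $B$-vertex is incident with at most four edges that are not cross edges. Hence $(X_j,Y_j)$ is a candidate pair.

Let $L_j$ consist of the vertices of $G$ in links and cell interiors of index less than $j$. Let $W_j$ consist of $L_j$ and the vertices of $G$ in the cell interiors of column $j$, and put $W_0=\emptyset$. The definition of a cell gives two facts:

- an edge leaving $L_j$ joins some $s_{ij}$ to $K_j$;
- $\partial W_j\subseteq K_j$.

Put $P_1=\emptyset$ and $P_{r+1}=V$. For $2\le j\le r$, let $P_j$ be the vertex set of the component of $G-K_j$ containing $K_{j-1}$. These are candidate sets, and
$$W_{j-1}\subseteq P_j\subseteq L_j\qquad(1\le j\le r+1). \tag{7}$$
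This is immediate for $j=1$ and $j=r+1$. For the other $j$, the second inclusion follows from the first fact. For the first inclusion, any vertex of $W_{j-1}$ has a path to $K_j$ in $G$, and by the second fact this path meets $K_{j-1}$ before leaving $W_{j-1}$.

By (7), $P_j\subseteq P_{j+1}$ and $K_j\subseteq P_{j+1}\setminus P_j$. All neighbors of $P_j$ outside $P_j$ lie in $K_j$, so (S1) holds. Moreover, $\partial P_j$ consists of vertices $s_{ij}$, and $\partial P_{r+1}=\emptyset$.

By (7) again, the graph $F$ of the $j$th step lies within the cells of column $j$ and the links of indices $j-1$ and $j$. It has no cross edge. Each of its components is therefore an induced subgraph of the row of length one formed by $M_{i,j-1}$, the $j$th cell and $M_{ij}$, for some $i$. This row satisfies (S2). ∎

**Theorem 4.4.** *The class $\mathcal C$ can be recognized in polynomial time, and the MWSSP on $\mathcal C$ is polynomially solvable.*

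*Proof.* We first treat $\mathcal C_0$. A thin graph is a fabric of length zero. For a connected graph that is not thin, form the digraph on the candidate sets that has an arc from $P$ to $Q$ whenever some candidate pair is a step from $P$ to $Q$. By Lemmas 4.2 and 4.3, the graph belongs to $\mathcal C_0$ if and only if this digraph has a path from $\emptyset$ to $V$. Such a path yields a fabric of polynomial size.

For a disconnected graph, treat the components separately. Add rows so that their fabrics have equally many, and place the fabrics one after another. In each row, replace the last link of one fabric and the first link of the next by their disjoint union. Once a fabric containing the graph is known, give weight zero to all additional vertices and apply Lemma 4.1.

Now let $G$ be arbitrary. Partition its vertices into classes with equal neighborhoods, and let $G'$ be induced by one vertex from each class. Then $G$ is a blow-up of $G'$. If $G$ is a blow-up of some $G''\in\mathcal C_0$, then $G'$ is isomorphic to an induced subgraph of $G''$. Hence $G\in\mathcal C$ if and only if $G$ is $K_4$-free and $G'\in\mathcal C_0$. The MWSSP for $G$ reduces to that for $G'$ by giving each representative the sum of the positive weights in its class. ∎

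## 5 NP-hardness of the GSSP

Given a fabric $\Phi$, define a bidirected graph $\vec\Phi$ as follows. In each cell, the edges $1h$ and $2h$ have a minus sign at $h$. All other signs are plus. Thus, for these two edges, the usual constraints are replaced by
$$x_1\le x_h,\qquad x_2\le x_h .$$

Only the vertices $h$ have both signs, and $N^-(h)=\{1,2\}$, $N^+(h)=\{4,5\}$. Since $14,15,24,25$ are $(+,+)$-edges, $\vec\Phi$ is simple and transitive. So are its induced subgraphs, and so are their blow-ups when copies inherit signs.

Let $\Phi^+$ be the undirected graph formed by the $(+,+)$-edges. Every solution of $\vec\Phi$ is stable in $\Phi^+$. Conversely, a stable set of $\Phi^+$ containing $1$ or $2$ avoids $4$ and $5$, which are the only neighbors of $h$ in $\Phi^+$. So every maximal stable set of $\Phi^+$ is a solution. For nonnegative weights, the optimal value of the GSSP is therefore $\alpha_w(\Phi^+)$. The same argument applies to induced subgraphs and their blow-ups.

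We give the interior of a cell the following *standard weights*.

| vertex | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $h$ | $a$ | $a'$ | $b$ | $b'$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| weight | 1 | 2 | 2 | 3 | 4 | 2 | 3 | 1 | 2 | 1 | 1 |

Define $\varphi^Z_+$ and $g^Z_+$ like $\varphi^Z$ and $g^Z$, but with the edges $1h$ and $2h$ deleted. In contrast with Lemma 3.1, neither mode is now separable.

**Lemma 5.1.** *For the standard weights, $\varphi^A_+(x,y)=\varphi^B_+(x,y)=8-xy$.*

*Proof.* The maximal stable sets of the modified core are
$$12h,\quad 23h,\quad 34,\quad 45,\quad 56,\quad 61h,$$
of weights $6,7,5,7,6,6$. Removing the forbidden vertices from them gives the following values. An optimal set is shown in parentheses.

| $(p,q)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $g^A_+$ | 7 $(23h)$ | 7 $(23h)$ | 6 $(61h)$ | 5 $(34)$ |
| $g^B_+$ | 7 $(45)$ | 7 $(45)$ | 7 $(23h)$ | 6 $(56)$ |

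Both $p+2q+g^A_+(p,q)$ and $p+q+g^B_+(p,q)$ equal $7$ at $(0,0)$ and $8$ elsewhere. Formula (2) holds for the modified cell as well, and gives the assertion. ∎

MAX CUT is NP-hard [4]. Under the Exponential Time Hypothesis (ETH), it has no $2^{o(\nu+e)}$ time algorithm for graphs with $\nu$ vertices and $e$ edges. This follows from the sparsification lemma [6] and a linear-size reduction from 3-SAT, such as the one in [2, proof of Lemma 3.3]. We adapt the reduction from MAX CUT in [2].

**Lemma 5.2.** *Let $J$ be a graph on $\{1,\dots,\nu\}$ with $e\ge1$ edges. One can construct in polynomial time a simple and transitive bidirected graph $G$ with $O(\nu e)$ vertices such that $\underline G\in\mathcal C$ and the maximum cardinality of a solution of $G$ is*
$$\operatorname{maxcut}(J)+\sum_{uv\in E(J),\ u<v}\big(34(v-u)-15\big). \tag{8}$$

*Proof.* Take a fabric $\Phi$ of length $2\nu$ in which every link is a single vertex. It has one row for each pair $(uv,Z)$ with $uv\in E(J)$, $u<v$ and $Z\in\{A,B\}$. Put $k=2(v-u)$. In this row, keep only the following vertices:

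- the $k$ terminals lying between columns $2u$ and $2v$, with weight $1$;
- the interiors of the $k-1$ cells strictly between these columns, with the standard weights;
- in column $2u$, the vertex $a'$ if $Z=A$ and the vertex $b'$ if $Z=B$, with weight $1$;
- in column $2v$, the vertex $a$ if $Z=A$ and the vertex $b$ if $Z=B$, with weight $1$.

Call the last two vertices the *ends* of the row. Let $U$ be the set of all kept vertices. Formula (5) applies to $\Phi^+[U]$ for the same reason as before. We fix $\sigma$ and evaluate the row $(uv,Z)$.

By Lemma 5.1, each of its $k-1$ full cells contributes $8$, less $1$ if both its terminals are chosen, regardless of its mode. If two consecutive terminals are chosen, dropping one loses $1$ and gains at least $1$. So we may assume that no two consecutive terminals are chosen.

The optimum of the row is thus $8(k-1)$ plus the stability number of the path formed by the terminals and the surviving ends. This path has $k+[\sigma_{2u}=Z]+[\sigma_{2v}=Z]$ vertices. Since $k$ is even, the optimum is
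$$8(k-1)+\frac k2+[\,\sigma_{2u}=Z\text{ or }\sigma_{2v}=Z\,].$$
The two rows of $uv$ together contribute
$$17k-15+[\,\sigma_{2u}\ne\sigma_{2v}\,].$$
Maximizing the sum over $\sigma$ shows that $\alpha_w(\Phi^+[U])$ equals (8).

Let $G$ be the blow-up of $\vec\Phi[U]$ with $w_z\le4$ copies of each vertex $z$. It is simple and transitive and has $O(\nu e)$ vertices. The maximum cardinality of a solution of $G$ is the stability number of the corresponding blow-up of $\Phi^+[U]$, which is $\alpha_w(\Phi^+[U])$.

It remains to check that $\Phi$, and hence $\underline G$, is $K_4$-free. The neighborhood of an $A$-vertex is the union of two stable sets, namely its two neighbors in $D$ and the $B$-vertices of its column. So no $K_4$ contains an $A$-vertex. Any $K_4$ would thus avoid the cross edges and lie in one cell. It would lie in the core, since all other vertices have degree two in $D$. But the neighbors of $h$ induce a 4-cycle, and any four of $1,\dots,6$ include two consecutive ones. Hence there is no $K_4$, and $\underline G\in\mathcal C$. ∎

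Theorem 4.4 and Lemma 5.2 together give the main result.

**Theorem 5.3.** *There is a hereditary class $\mathcal C$ of $K_4$-free graphs, recognizable in polynomial time, with the following properties.*

(a) *The MWSSP on $\mathcal C$ is solvable in polynomial time for arbitrary rational weights.*

(b) *The GSSP for simple and transitive bidirected graphs with underlying graphs in $\mathcal C$ is NP-hard, even if all weights are $1$ and there is no $(-,-)$-edge.*

(c) *Under ETH, the problem in (b) has no $2^{o(\sqrt n)}$ time algorithm, where $n$ is the number of vertices.*

The hard instances contain large induced complete bipartite graphs. We do not know whether the two problems can be separated by a hereditary class of $K_{1,d}$-free graphs for some fixed $d$.
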